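\documentclass[11pt,3p,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\begin{document}
\title{Generalized multiple depot traveling salesmen problem - a short proof of the lifting theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the generalized multiple depot traveling salesmen problem (GMDTSP), routes based at several depots must reach every cluster of targets. Sundar and Rathinam showed that each facet of the multiple depot traveling salesmen polytope lifts to a facet of the GMDTSP polytope. Their proof quotes the dimension of the former polytope, computes the dimensions of intermediate polytopes by induction, and applies Padberg's lifting theorem. We give a short, self-contained proof for the same integer programming model in which no dimension is computed. It rests on one observation: an unvisited target can be added to any solution by adding the same vector. Separate short arguments recover the dimension formula and prove the lifting theorem when each depot is limited to one cycle.
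\end{abstract}

\maketitle

\section{Introduction\label{sec:intro}}
The generalized multiple depot traveling salesmen problem (GMDTSP) combines the choice of which targets to visit with the routing of salesmen through them. An instance has a set $D$ of $k\geq1$ depots and a set $T$ of $n\geq 1$ targets, divided into nonempty \emph{clusters} $C_1,\dots,C_m$. The edge set $E$ consists of all target--target and depot--target pairs, and edge $e$ costs $c_e$. One seeks a cheapest collection of cycles, each through one depot, that together reach every cluster. Requiring a visit to every target gives the multiple depot traveling salesmen problem (MDTSP).

The main theorem in the polyhedral study of \citet[Proposition 3.1]{SR2015} turns any facet of the MDTSP polytope into a facet of the GMDTSP polytope by making the targets optional one at a time. The issue in proving it is that each step supplies only one new tight point. One must therefore know that the dimension of the polytope grows by at most one.

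We obtain this bound from a translation. The solutions that skip a target $u$ all become solutions that visit $u$ when the same trip, from a fixed depot to $u$ and back, is added to them. Making $u$ optional therefore creates at most one new direction, whatever the dimension was before.

\subsection{Related work:\label{subsec:related}}
The lifting scheme originates with \citet{Fischetti1995}, who used it for the generalized traveling salesman polytope. The multiple depot proof of \citet{SR2015} has three layers:
\begin{enumerate}
\item the dimension of the MDTSP polytope, quoted from \citet{Benavent2013};
\item an induction from that base case, matched with a count of independent equations, which gives the dimension of every intermediate polytope (their Lemma 3.1);
\item the sequential lifting theorem of \citet{Padberg1975}.
\end{enumerate}
The same base case and a similar induction appear in the ring star study of \citet{SR2014}.

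The translation replaces the first two layers. The third is the classical argument of Padberg (see also \citealp{NW1988}), which we write out in full and do not claim as new. The translation plays the part that closure under setting a variable to zero plays for knapsack polytopes. Return trips themselves are familiar: the savings method of \citet{Clarke1964} starts with one for each target and then merges them. Our supplementary proof of the dimension formula uses such merges, together with the standard device of eliminating depot edges through the degree equations (see, for example, \citealp{Araque1990}).

The paper proceeds as follows. Sec.~\ref{sec:formulation} states the model, and Sec.~\ref{sec:polyhedral} proves the lifting theorem. Two supplements follow, on which that proof does not depend: the dimension formula in Sec.~\ref{subsec:dim}, and the variant with one cycle per depot in Sec.~\ref{subsec:one}. We do not revisit the applications of the theorem to particular families of inequalities.

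\section{Problem Formulation\label{sec:formulation}}
We use the model for which \citet{SR2015} state their polyhedral results. The variable $x_e$ counts the traversals of edge $e$, and $y_i$ indicates whether target $i$ is visited. For a vertex set $S$, let $\gamma(S)$ and $\delta(S)$ be the sets of edges with two ends and with exactly one end in $S$, respectively. Let $(A:B)$ be the set of edges between $A$ and $B$. We write $x(E')=\sum_{e\in E'}x_e$ and $y(S)=\sum_{v\in S}y_v$. Finally, $W$ is the set of targets that form a cluster on their own. The model is
\begin{flalign}
&\text{Minimize}\quad \sum_{e\in E}c_ex_e &\\
&\text{subject to}\nonumber &\\
&x(\delta(i))=2y_i\quad\forall i\in T,\label{eq:degree}&\\
&y(C_h)\geq1\quad\forall h\in\{1,\dots,m\},\label{eq:cluster}&\\
&x(\delta(S))\geq2y_i\quad\forall S\subseteq T,\ i\in S,\label{eq:sec}&\\
&x(D':\{j\})+3x_{jl}+x(\{l\}:D\setminus D')\leq2(y_j+y_l),\label{eq:4path}&\\
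&x(D':\{j\})+2x(\gamma(\bar S))+x(\{l\}:D\setminus D')\leq2y(\bar S)-y_i,\label{eq:path}&\\
&x_e\in\{0,1\}\quad\forall e\in\gamma(T),\label{eq:int1}&\\
&x_e\in\{0,1,2\}\quad\forall e\in(D:T),&\\
&y_i\in\{0,1\}\quad\forall i\in T.\label{eq:int3}&
\end{flalign}
The path elimination constraints \eqref{eq:4path} and \eqref{eq:path} range over distinct $j,l\in T$ and $D'\subset D$. In \eqref{eq:path}, moreover, $i\in S\subseteq T\setminus\{j,l\}$ and $\bar S=S\cup\{j,l\}$. A \emph{feasible solution} is a vector $(\mathbf x,\mathbf y)$ satisfying \eqref{eq:degree}--\eqref{eq:int3}. As in \citet{Benavent2013}, a depot may lie on several cycles.

\subsection{Return trips:\label{subsec:trips}}
Call a vector a \emph{partial solution} if it satisfies all the constraints except possibly \eqref{eq:cluster}. \emph{A sum of partial solutions that visit disjoint sets of targets is a partial solution.} Indeed, \eqref{eq:degree} and \eqref{eq:sec}--\eqref{eq:path} are homogeneous, and \eqref{eq:int1}--\eqref{eq:int3} are preserved because the summands have disjoint supports by \eqref{eq:degree}.

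Fix a depot $d$ for the rest of the paper. The \emph{return trip} to a target $u$ is the vector $\mathbf r_u$ with $x_{du}=2$, $y_u=1$ and all other entries zero. It is a partial solution, and only \eqref{eq:4path} and \eqref{eq:path} need comment. Since $\mathbf r_u$ uses no edge between targets, their left-hand sides are at most $x(\delta(j))+x(\delta(l))=2(y_j+y_l)$, which does not exceed either right-hand side.

\section{Polyhedral analysis\label{sec:polyhedral}}
Let $P$ be the convex hull of the feasible solutions, and for $F\subseteq T$ let
$$P(F):=\{(\mathbf x,\mathbf y)\in P: y_v=1\text{ for all }v\in F\}.$$
Thus $P(\emptyset)=P$ is the GMDTSP polytope and $Q:=P(T)$ is the MDTSP polytope. Fixing some of the $y_v$ at $0$ or $1$ gives a face of $P$, so every set obtained in this way is the convex hull of the feasible solutions it contains.

\begin{lemma}\label{lem:trip}
If $u\in F\subseteq T$, then $\dim P(F\setminus\{u\})\leq\dim P(F)+1$.
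\end{lemma}
\begin{proof}
Let $\mathbf p$ be a feasible solution in $P(F\setminus\{u\})$. If $\mathbf p$ visits $u$, then $\mathbf p\in P(F)$. If not, then $\mathbf p+\mathbf r_u\in P(F)$. Hence $P(F\setminus\{u\})\subseteq P(F)+\mathbb R\,\mathbf r_u$. \qed
\end{proof}

We can now prove the lifting theorem of \citet{SR2015}. Inequalities of the form ``$\leq$'' are covered by changing signs.

\begin{proposition}\label{prop:lifting}
Let $u\in F\subseteq T$, and let
$$\sum_{e\in E}\alpha_ex_e+\sum_{v\in T}\beta_v(1-y_v)\geq\eta$$
define a facet $\Phi$ of $P(F)$. Put $L(\mathbf x,\mathbf y):=\sum_{e\in E}\alpha_ex_e+\sum_{v\in T\setminus\{u\}}\beta_v(1-y_v)$. Let $\bar\beta_u$ be arbitrary if $u\in W$, and otherwise let
\begin{equation}
\bar\beta_u=\eta-\min\{L(\mathbf x,\mathbf y):(\mathbf x,\mathbf y)\in P(F\setminus\{u\}),\ y_u=0\}.\label{eq:beta}
\end{equation}
Then the inequality
\begin{equation}
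L(\mathbf x,\mathbf y)+\bar\beta_u(1-y_u)\geq\eta\label{eq:lifted}
\end{equation}
is valid and facet-defining for $P(F\setminus\{u\})$.
\end{proposition}
\begin{proof}
If $u\in W$, then $y_u=1$ throughout $P$, so nothing changes. Suppose $u\notin W$. Then $\sum_{v\neq u}\mathbf r_v$ is feasible, so the minimum in \eqref{eq:beta} is over a nonempty polytope. Let $\mathbf p$ attain it.

A feasible solution in $P(F\setminus\{u\})$ satisfies \eqref{eq:lifted} by hypothesis if $y_u=1$, and by \eqref{eq:beta} if $y_u=0$. So \eqref{eq:lifted} is valid and defines a face $\Phi'$. This face is proper because $\Phi'\cap P(F)=\Phi\neq P(F)$. It contains $\Phi$, which lies in the hyperplane $y_u=1$, and $\mathbf p$, which does not. By Lemma~\ref{lem:trip},
$$\dim\Phi'\geq\dim\Phi+1=\dim P(F)\geq\dim P(F\setminus\{u\})-1.$$
Hence $\Phi'$ is a facet. \qed
\end{proof}

Removing the targets from $F=T$ one at a time gives the following.

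\begin{corollary}\label{cor:all}
For every ordering of the targets, $n$ applications of Proposition~\ref{prop:lifting} turn any facet-defining inequality for $Q$ into a facet-defining inequality for $P$.
\end{corollary}

This completes the proof of the main theorem. The only routing facts used are that return trips alone can serve any set of targets, and that a return trip to an unvisited target can be added to any solution. The proof therefore applies unchanged if edges between targets are deleted, or if each cycle must obey a capacity or length limit that the trips $\mathbf r_v$ satisfy. The dimensions of the resulting polytopes need not be known.

\subsection{Dimension of the intermediate polytopes\label{subsec:dim}}
Although the lifting theorem no longer needs it, the formula of \citet[Lemma 3.1]{SR2015} also has a direct proof. The case $F=T$ is the result of \citet{Benavent2013}.

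\begin{proposition}\label{prop:dim}
For every $F\subseteq T$, $\dim P(F)=\binom n2+nk-|F\cup W|$.
\end{proposition}
\begin{proof}
We first check that a triangle through $d$ and two targets is a partial solution. Again only \eqref{eq:4path} and \eqref{eq:path} need comment. Put $t=x(D':\{j\})+x(\{l\}:D\setminus D')$. Then $t\leq1$, since $d$ lies in only one of $D'$ and $D\setminus D'$. If $x_{jl}=1$, then \eqref{eq:4path} reads $t+3\leq4$; otherwise it follows from \eqref{eq:degree}. By \eqref{eq:degree}, constraint \eqref{eq:path} is equivalent to $x(\delta(\bar S))\geq t+y_i$. This holds by \eqref{eq:sec} if $y_i=1$, and because $t$ counts edges of $\delta(\bar S)$ if $y_i=0$.

On the affine hull of $P(F)$ we have $y_v=1$ for $v\in F\cup W$, and \eqref{eq:degree} determines each $x_{dv}$. A point of this affine hull is thus determined by the $\binom n2+nk-|F\cup W|$ coordinates
$$x_e\quad(e\in E\setminus\delta(d)),\qquad\quad 1-y_v\quad(v\in T\setminus(F\cup W)).$$
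In these coordinates the solution $\sum_{v\in T}\mathbf r_v$ is the origin. Starting from it, we can make any single coordinate nonzero while staying in $P(F)$:
\begin{enumerate}
\item for $x_{vw}$ with $v,w\in T$, replace $\mathbf r_v+\mathbf r_w$ by the triangle through $d,v,w$;
\item for $x_{d'v}$ with $d'\in D\setminus\{d\}$, make the return trip to $v$ from $d'$;
\item for $1-y_v$, drop $\mathbf r_v$.
\end{enumerate}
The dimension therefore equals the number of coordinates. \qed
\end{proof}

\subsection{The variant with one cycle per depot\label{subsec:one}}
The verbal description of the GMDTSP in \citet{SR2015} allows each depot at most one cycle, a restriction that their model does not impose. For completeness we treat this reading too. Let $\hat P$ be the convex hull of the vectors of those collections of cycles in which each cycle contains exactly one depot, no two cycles share a vertex, and every cluster is visited. Return trips count as cycles. Define $\hat P(F)$ as before.

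\begin{proposition}\label{prop:one}
Lemma~\ref{lem:trip}, Proposition~\ref{prop:lifting} and Corollary~\ref{cor:all} hold with $\hat P$ in place of $P$ and $\hat P(T)$ in place of $Q$.
\end{proposition}
\begin{proof}
In the proof of Proposition~\ref{prop:lifting}, replace $\sum_{v\neq u}\mathbf r_v$ by a single cycle through $d$ and $T\setminus\{u\}$. Only the lemma then needs a new argument.

We claim that an affine function $f$ vanishing on $\hat P(T)$ agrees on $\hat P$ with some $\sum_{v\in T}\lambda_v(1-y_v)$. After subtracting multiples of $x(\delta(v))-2y_v$ and of $1-y_v$, we may assume that $f=\sum_ea_ex_e-b$ with $a_{dv}=0$ for all $v\in T$. Any two distinct edges of $\gamma(T)$ lie on a common Hamiltonian cycle of $T$. Deleting either edge and joining its ends to $d$ gives a point of $\hat P(T)$. So all edges of $\gamma(T)$ have the same coefficient $a$ (put $a=0$ if $n=1$), and $b=(n-1)a$. There are two cases.
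\begin{enumerate}
\item If $k=1$, every solution is a single cycle. Then $x(\gamma(T))=y(T)-1$, and so $f=-a\sum_v(1-y_v)$ on $\hat P$.
\item If $k\geq2$, let $d'\in D\setminus\{d\}$ and $v\in T$. Serving $v$ by a return trip from $d'$, and any other targets by one cycle from $d$, gives $2a_{d'v}=a$. Serving all targets by one cycle from $d'$ then gives $b=na$. Thus $a=0$ and $f=0$.
\end{enumerate}
This proves the claim.

Now let $f$ vanish on $\hat P(F)$, and hence on $\hat P(T)$. For $v\notin F\cup W$, a single cycle through $d$ and $T\setminus\{v\}$ lies in $\hat P(F)$, so $\lambda_v=0$. Therefore $f=\lambda_u(1-y_u)$ on $\hat P(F\setminus\{u\})$. The affine functions on $\hat P(F\setminus\{u\})$ that vanish on $\hat P(F)$ thus form a space of dimension at most one, which is the assertion of the lemma. \qed
\end{proof}

\section{Conclusion\label{sec:conc}}
We have proved the lifting theorem of \citet{SR2015} for their model from the inclusion $P(F\setminus\{u\})\subseteq P(F)+\mathbb R\,\mathbf r_u$, without the dimension of the MDTSP polytope or the induction built on it. The dimension formula and the variant with one cycle per depot follow from separate elementary arguments. Since the main proof depends only on the availability of return trips, it may be useful for other routing polytopes whose dimensions are hard to determine.

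\begin{thebibliography}{8}

\bibitem[Araque et~al.(1990)]{Araque1990}
J.~R. Araque G., L.~A. Hall, and T.~L. Magnanti.
Capacitated trees, capacitated routing, and associated polyhedra.
Working Paper OR 232-90, Operations Research Center, MIT, 1990.

\bibitem[Benavent and Mart\'inez(2013)]{Benavent2013}
E.~Benavent and A.~Mart\'inez.
Multi-depot multiple TSP: a polyhedral study and computational results.
\emph{Annals of Operations Research}, 207:7--25, 2013.

\bibitem[Clarke and Wright(1964)]{Clarke1964}
G.~Clarke and J.~W. Wright.
Scheduling of vehicles from a central depot to a number of delivery points.
\emph{Operations Research}, 12:568--581, 1964.

\bibitem[Fischetti et~al.(1995)]{Fischetti1995}
M.~Fischetti, J.~J. Salazar Gonz\'alez, and P.~Toth.
The symmetric generalized traveling salesman polytope.
\emph{Networks}, 26:113--123, 1995.

\bibitem[Nemhauser and Wolsey(1988)]{NW1988}
G.~L. Nemhauser and L.~A. Wolsey.
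\emph{Integer and Combinatorial Optimization}. Wiley, 1988.

\bibitem[Padberg(1975)]{Padberg1975}
M.~W. Padberg.
A note on zero-one programming.
\emph{Operations Research}, 23:833--837, 1975.

\bibitem[Sundar and Rathinam(2014)]{SR2014}
K.~Sundar and S.~Rathinam.
Multiple depot ring star problem: a polyhedral study and exact algorithm.
arXiv:1407.5080, 2014.

\bibitem[Sundar and Rathinam(2015)]{SR2015}
K.~Sundar and S.~Rathinam.
Generalized multiple depot traveling salesmen problem - polyhedral study and exact algorithm.
arXiv:1508.01813, 2015.

\end{thebibliography}
\end{document}
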